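# The Price of Client Protection: A Sharp Alignment Threshold under Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-free aggregation in federated learning (FL) forbids any server update that increases, to first order, the loss of a protected client. FedPCD converges at rate $\mathcal O(1/T)$ when all clients participate and its updates keep a uniform positive alignment margin. We determine how far a margin guarantee extends to partial participation. Suppose $m$ clients are drawn independently in each round and remain protected for $H$ further rounds, so that up to $M=m(H+1)\ge2$ constraints apply. Suppose also that every $M$ client gradients admit a common direction with margin $\gamma$. For an $L$-smooth global objective with initial gap $\Delta$ and gradient dissimilarity $B$, the worst-case number of rounds needed to reach gradient norm $\epsilon$ is, for small $\epsilon$ and up to factors depending only on $M$,

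$$
\frac{L\Delta}{\epsilon^2}\Big[B^2+\big((1-M\gamma^2)_+\,B\big)^{2M}\Big].
$$

Gradients are exact, the dimension and the population size are unrestricted, and the server may leave the model unchanged. Thus a margin of at least $1/\sqrt M$ makes protection cost a factor polynomial in $M$, whereas every smaller margin raises the exponent of $B$ from $2$ to $2M$. Below the threshold, we also prove an $\Omega(\epsilon^{-2M})$ lower bound for convex, individually smooth clients with bounded gradient variance.

## 1 Introduction

Federated learning trains one model for many clients, and an update that helps the average can harm some of them. Conflict-free methods therefore restrict the server to directions that are aligned with the client gradients. FedPCD (Irshaid et al., 2026) projects the federated aggregate onto such a set of directions. It imposes constraints for the current participants and for those seen during the previous $H$ rounds.

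Irshaid et al. prove an $\mathcal O(1/T)$ bound on the average squared gradient norm. Their key hypothesis is that the cosine between the update and each client direction stays above some $\gamma>0$. With suitable learning rates, any positive margin suffices. The theorem assumes full participation and $H=0$, while the experiments sample 5% or 10% of the clients and use $H=10$.

It is natural to ask whether a uniform margin on the sampled constraints supports a comparable guarantee, for FedPCD or for any other method. The difficulty is that the global gradient is no longer a positive combination of the protected gradients. Every sampled group may have a good common direction, and yet almost no group may have one that lowers the global objective. We show that this can happen at every margin below $1/\sqrt M$, and that it cannot happen at or above that value. We make four contributions.

- We determine the minimax round complexity of client protection for every margin $\gamma\in[0,1]$, up to factors depending on $M$. The result assumes a smooth global objective, bounded dissimilarity, and sampling with replacement. The lower bound allows arbitrary randomization, memory, and step lengths.

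- We prove a geometric inequality that converts margins of small groups into alignment with the global gradient. If $\gamma\ge1/\sqrt M$, every group of $M$ clients admits a conflict-free direction whose cosine with the global gradient is at least $1/\sqrt{2M}$.

- We locate the transition near the threshold. For fixed $M$, the cost of protection is governed by the product $(1-M\gamma^2)_+B$.

- For every $\gamma<1/\sqrt M$, we construct convex, individually smooth clients with bounded gradient variance that require $\Omega(\epsilon^{-2M})$ rounds, even from a server that knows all losses. The population grows as $\epsilon$ decreases. For $\gamma>0$, the FedPCD program is always feasible on these instances and keeps a uniform positive margin.

## 2 Related Work

### 2.1 Conflict-Free Aggregation

FedPCD adapts Priority-Constrained Descent (Varam & AlHajri, 2026). The related method CRAFT (Wang et al., 2026) prescribes client alignments exactly, and its convergence theorem is also stated for full participation. Cached constraints appear earlier in FedFV (Wang et al., 2021). Projection onto the cone of non-conflicting directions, which our upper bound uses, is the update of GEM (Lopez-Paz & Ranzato, 2017).

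Quinton & Rey (2024) study non-conflicting aggregators and propose applying them to random subsets of objectives. Their main convergence theorem uses all objectives. Analyses of stochastic multi-gradient descent (Fernando et al., 2023; Chen, 2026) sample data for a fixed list of objectives and seek Pareto stationarity. In our setting the objectives themselves are sampled, and the goal is stationarity of their average.

### 2.2 Lower Bounds and Sparse Approximation

Without protection, stochastic gradient descent reaches an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ samples under bounded variance (Ghadimi & Lan, 2013), and this is optimal (Arjevani et al., 2023). Our nonconvex lower bound borrows the chain, random rotation, and radial truncation techniques of Carmon et al. (2020). Its $B^2$ term uses the rarely informative samples of Arjevani et al. We add a gate that forces the server to act against most of the population repeatedly.

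The scale $1/\sqrt M$ is familiar from Maurey's sampling argument (Pisier, 1981) and the dimension-free Carathéodory theorem (Adiprasito et al., 2020). For $\gamma>1/\sqrt M$, that argument gives a margin of $\sqrt{(M\gamma^2-1)/(M-1)}$ for the whole population. This bound vanishes at the threshold. Our Lemma A.1 is a two-point refinement that remains informative at the threshold and below it.

## 3 The Protective Optimization Framework

### 3.1 Preliminaries

A federation consists of $N$ differentiable losses $F_i$ on a Euclidean space, with objective $F=\frac1N\sum_iF_i$ and initial model $\theta_0=0$. In round $t$, the server draws $m$ clients uniformly and independently, with replacement. It receives their identities, losses, and gradients at $\theta_t$, and then selects $\theta_{t+1}$.

A client is *protected* in round $t$ if it was sampled in one of the rounds $\max\{0,t-H\},\dots,t$. Let $h_{i,t}$ be its latest reported gradient. A possibly randomized method is **protective** if

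$$
\langle h_{i,t},\,\theta_t-\theta_{t+1}\rangle\ge0
\qquad\text{for every protected client } i. \tag{1}
$$

FedPCD with one full-batch local step satisfies (1) whenever its program is feasible. Throughout, $M=m(H+1)\ge2$.

### 3.2 Alignment under Partial Participation

Fix $L,\Delta,\epsilon>0$, $B\ge1$, and $\gamma\in[0,1]$. We use three assumptions.

**(A1)** The gradient $\nabla F$ is $L$-Lipschitz, and $F(\theta_0)-\inf F\le\Delta$.

**(A2)** Whenever $\|\nabla F(\theta)\|>\epsilon$, we have $\frac1N\sum_i\|\nabla F_i(\theta)\|^2\le B^2\|\nabla F(\theta)\|^2$.

**(A3)** For every $\theta$ and every set $S$ of at most $M$ clients, some $w$ with $\|w\|\le1$ satisfies

$$
\langle\nabla F_i(\theta),w\rangle\ge\gamma\|\nabla F_i(\theta)\|,\qquad i\in S.
$$

Assumption (A2) is the bounded dissimilarity condition of Li et al. (2020). Assumption (A3) says that margin $\gamma$ is attainable for every group that can be protected at once. It is vacuous for $\gamma=0$. Define

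$$
\delta=(1-M\gamma^2)_+,\qquad
\bar\delta=\min\{1,\,32M^{3/2}\delta\},\qquad
\pi=\min\{1,\,(\bar\delta B)^{-2M}\},
$$

with $\pi=1$ when $\delta=0$.

A run *succeeds by round $T$* if $\min_{t\le T}\|\nabla F(\theta_t)\|\le\epsilon$. Let $T^\star$ be the least $T$ for which some protective method succeeds with probability at least $1/2$ on every federation satisfying (A1)–(A3), of any size and dimension.

### 3.3 Estimation and Projection

For a set $S$ of clients, let $\Pi_S$ denote Euclidean projection onto the cone

$$
\mathcal C_S=\{d:\langle\nabla F_i(\theta),d\rangle\ge0\text{ for all }i\in S\}.
$$

Our method first estimates the global gradient and then waits for a group that permits enough progress.

> **Algorithm 1: Estimate and Project**
>
> Set $\kappa=1/\sqrt{8M}$ and repeat the following epoch from the current model $\theta$.
>
> 1. Keep $\theta$ fixed for $\lceil512(H+1)B^2\rceil$ rounds. Let $\tilde v$ be the mean of the gradients received.
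> 2. Run at most $\lceil2/\pi\rceil$ blocks of $H+1$ rounds at $\theta$. In the last round of each block, let $S$ be the clients sampled during that block.
> 3. If $\|\Pi_S\tilde v\|\ge\kappa\|\tilde v\|$, set $\theta\leftarrow\theta-\Pi_S\tilde v/L$ in that round and end the epoch.

Whenever the model moves, the protected set is $S$ and all its cached gradients were computed at $\theta$. Algorithm 1 is therefore protective.

## 4 Theoretical Analysis

**Theorem 4.1 (Minimax complexity of client protection).** *There are absolute constants $c,C>0$ such that, whenever $L\Delta\ge C\epsilon^2$,*

$$
c\,\frac{L\Delta}{\epsilon^2}\Big[1+\frac{B^2}{m}+(c\,\delta B)^{2M}\Big]
\;\le\;T^\star\;\le\;
C\,M(H+1)\,\frac{L\Delta}{\epsilon^2}\Big[B^2+(\bar\delta B)^{2M}\Big].
$$

*Algorithm 1 attains the upper bound. In particular, up to factors depending only on $M$,*

$$
T^\star\asymp\frac{L\Delta}{\epsilon^2}\Big[B^2+\big((1-M\gamma^2)_+B\big)^{2M}\Big].
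$$

The first two terms of the lower bound hold even without constraint (1). For $\gamma\ge1/\sqrt M$, protection therefore costs at most a factor $\mathcal O(M^2)$. In contrast, for $\gamma=0.99/\sqrt M$ and $B$ a sufficiently large constant, every protective method needs a number of rounds exponential in $m(H+1)$.

The next two results replace (A2) with the variance bound

$$
\frac1N\sum_i\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le\sigma^2
\qquad\text{for all }\theta. \tag{2}
$$

**Corollary 4.2 (At or above the threshold).** *Under (A1), (A3), and (2), if $\gamma\ge1/\sqrt M$, then Algorithm 1 with $B^2=1+\sigma^2/\epsilon^2$ succeeds with probability at least $1/2$ within*

$$
\mathcal O\Big(M(H+1)\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\Big)\ \text{rounds}.
$$

**Theorem 4.3 (Convex clients below the threshold).** *Let $\gamma<1/\sqrt M$, $\Lambda=\min\{\delta\sigma,\sqrt{L\Delta}\}$, and $0<\epsilon\le\Lambda/71$. There is a federation of $\mathcal O(M\sigma^2/\epsilon^2)$ convex, $L$-smooth clients satisfying (A1), (A3), and (2) on which every protective method needs more than*

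$$
\frac13\Big(\frac{\Lambda}{18\epsilon}\Big)^{2M}
$$

*rounds to succeed with probability $1/2$. This holds even if the method knows all losses in advance.*

Thus no margin below the threshold supports a guarantee, uniform in $N$, better than order $T^{-1/M}$ for the smallest squared gradient norm. For $M\ge3$, this is strictly slower than the $T^{-1/2}$ rate of Corollary 4.2. Appendix A contains all proofs and explains how the results apply to FedPCD.

## 5 Conclusion

Under full participation, any positive alignment margin yields an efficient protective method. Under partial participation in a large population, the margin must reach $1/\sqrt{m(H+1)}$ to avoid a dependence on heterogeneity whose exponent grows with the number of constraints. Changing the aggregation rule cannot lower this threshold.

Some questions remain open. The matching lower bound assumes smoothness of $F$ only, and its clients have larger smoothness constants. For individually $L$-smooth clients under (2), we place the exponent of $1/\epsilon$ below the threshold between $2M$ and $2M+2$, without determining it. Our upper bound uses idle rounds, and we do not claim that FedPCD attains it. Finally, our results concern first-order protection and do not address monotonicity of the client losses over finite steps.

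## A Expanded Theoretical Analysis

### A.1 Assumptions and Proof Overview

For the upper bound, we show that two long convex combinations of normalized client gradients cannot be nearly opposite. This bounds from below the probability that a sampled group permits descent. Since (A3) weakens as $\gamma$ decreases, we may assume $\gamma\le1/\sqrt M$ in Sections A.2 and A.3, so that $\gamma^2=(1-\delta)/M$.

For the lower bounds, we build a federation in which most clients forbid increasing one coordinate. We then choose an objective that cannot be optimized without increasing that coordinate.

### A.2 Supporting Results

Fix $\theta$. Write $g_i=\nabla F_i(\theta)$ and $v=\nabla F(\theta)$. Let $U$ be the set of normalized nonzero client gradients, and let $U_S$ be the part contributed by $S$. By (A3), every convex combination of at most $M$ elements of $U$ has norm at least $\gamma$.

**Lemma A.1 (Two-point angle inequality).** *For all $y,z\in\operatorname{conv}U$,*

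$$
\frac{M^2}{2}\big(\|y\|\|z\|+\langle y,z\rangle\big)\ge(M-1)\|y\|\|z\|-M\delta. \tag{3}
$$

*In particular, if $y,z\ne0$ and $\|y\|\|z\|\ge4\delta$, then $1+\cos(y,z)\ge1/(2M)$.*

*Proof.* Put $Y=\|y\|$ and $Z=\|z\|$. Let $k\ge1$ be the smallest integer with $(M-k-1)Z\le kY$, and put $l=M-k$. Then $k\le M-1$. Also $(k-1)Y\le lZ$, trivially if $k=1$ and by minimality otherwise. Expanding $(kY-(l-1)Z)(lZ-(k-1)Y)\ge0$ gives

$$
k(k-1)Y^2+l(l-1)Z^2\le(2kl-M+1)YZ.
$$

Draw $k$ elements of $U$ with mean $y$ and $l$ elements with mean $z$, all independently. Their sum always has norm at least $M\gamma$. Taking its expected squared norm,

$$
\begin{aligned}
M(1-\delta)&\le M+k(k-1)Y^2+l(l-1)Z^2+2kl\langle y,z\rangle\\
&\le M+2kl\big(YZ+\langle y,z\rangle\big)-(M-1)YZ.
\end{aligned}
$$

Since $2kl\le M^2/2$ and $YZ+\langle y,z\rangle\ge0$, this proves (3). If $YZ\ge4\delta$, the right side of (3) is at least $(3M/4-1)YZ\ge MYZ/4$. ∎

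At $\delta=0$, inequality (3) gives $1+\cos(y,z)\ge2(M-1)/M^2$. This is asymptotically sharp, because two unit vectors with $1+\cos=2/M$ have margin exactly $1/\sqrt M$.

Call $S$ *usable* if $\|\Pi_Sv\|\ge\|v\|/\sqrt{2M}=2\kappa\|v\|$.

**Lemma A.2 (Probability of a usable group).** *Suppose (A2) and (A3) hold and $\|v\|>\epsilon$. A group of $M$ independent uniform clients is usable with probability at least $\pi$. If $\delta=0$, every group of at most $M$ clients is usable.*

*Proof.* Let $g$ be the gradient of a uniform client. Put $\hat v=v/\|v\|$ and $z=v/\mathbb E\|g\|$. Then $z\in\operatorname{conv}U$, since it is the mean of $g_i/\|g_i\|$ under the distribution $\mu_i\propto\|g_i\|$.

*Case 1: $32M^{3/2}\delta>1$.* By Cauchy–Schwarz and (A2),

$$
\|v\|=\mathbb E\langle g,\hat v\rangle\le B\|v\|\,\Pr(\langle g,v\rangle>0)^{1/2}.
$$

With probability at least $B^{-2M}=\pi$, all $M$ gradients have positive inner product with $v$. In that event $\Pi_Sv=v$.

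In the remaining cases, $4\delta\le1/(8M^{3/2})$ and $\gamma^2\ge1/(2M)$.

*Case 2: $\gamma\|z\|\ge4\delta$.* This case includes $\delta=0$. Fix any $S$. Every $y\in\operatorname{conv}U_S$ has $\|y\|\ge\gamma$, so Lemma A.1 gives $1+\cos(y,v)\ge1/(2M)$. If this cosine is negative, then for all $\lambda\ge0$,

$$
\|\hat v+\lambda y\|^2\ge1-\cos^2(y,v)\ge1+\cos(y,v)\ge\frac1{2M}.
$$

Otherwise $\|\hat v+\lambda y\|\ge1$. The polar cone of $\mathcal C_S$ is $-\operatorname{cone}U_S$, and $\|\Pi_S\hat v\|$ equals the distance from $\hat v$ to that polar cone. Hence $S$ is usable.

*Case 3: $\gamma\|z\|<4\delta$.* Call client $i$ *opposed* if $\langle g_i,\hat v\rangle<-\gamma\|g_i\|/2$, and let $\beta$ be the $\mu$-mass of the opposed clients. We claim that $\beta\le1/2$.

Suppose otherwise. Since $\langle z,\hat v\rangle>0$, we have $\beta<1$. Write $z=\beta y+(1-\beta)y'$, where $y$ and $y'$ are the conditional means over the opposed and the other clients. Then

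$$
\langle y,\hat v\rangle\le-\gamma/2,\qquad(1-\beta)\langle y',\hat v\rangle\ge\beta\gamma/2.
$$

Thus $\|y\|,\|y'\|\ge\gamma/2$, and both $a=\beta\|y\|$ and $a'=(1-\beta)\|y'\|$ are at least $\gamma/4$. As $\gamma^2/4\ge4\delta$, Lemma A.1 gives

$$
\|z\|^2=(a-a')^2+2aa'\big(1+\cos(y,y')\big)\ge\frac{\gamma^2}{16M}.
$$

This implies $\gamma\|z\|\ge1/(8M^{3/2})\ge4\delta$, a contradiction.

The claim yields

$$
\mathbb E\big[\|g\|\mathbf 1_{\text{not opposed}}\big]\ge\frac{\|v\|}{2\|z\|}>\frac{\gamma\|v\|}{8\delta}.
$$

By Cauchy–Schwarz and (A2), a uniform client is not opposed with probability at least $\gamma^2/(64\delta^2B^2)\ge(\bar\delta B)^{-2}$. If $S$ has no opposed client and $w$ is given by (A3), then $\hat v+w/2\in\mathcal C_S$. Consequently $\|\Pi_S\hat v\|^2=1-\operatorname{dist}(\hat v,\mathcal C_S)^2\ge3/4$, and $S$ is usable. ∎

### A.3 Proof of the Upper Bound

Condition on the start of an epoch at a point with $\|v\|>\epsilon$, and put $e=\|\tilde v-v\|$. The estimate averages at least $512MB^2=64B^2/\kappa^2$ independent gradients. Hence

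$$
\mathbb Ee^2\le\kappa^2\|v\|^2/64,\qquad\Pr(e>\kappa\|v\|/2)\le1/16.
$$

Draw all blocks of the epoch in advance. By Lemma A.2, the probability that none is usable is at most $\exp(-2)$. With probability at least $3/4$, some block is usable and $e\le\kappa\|v\|/2$. Projection is nonexpansive, so that block satisfies

$$
\|\Pi_S\tilde v\|\ge\tfrac32\kappa\|v\|\ge\kappa\|\tilde v\|.
$$

The algorithm accepts either this block or an earlier one.

Let $d$ be the accepted projection, with $d=0$ if no block is accepted. On the event above, $\|d\|\ge\kappa\|\tilde v\|\ge\frac78\kappa\|v\|$, because $\kappa\le1/4$. Therefore $\mathbb E\|d\|^2\ge\kappa^2\|v\|^2/2$.

Projection onto a cone gives $\langle\tilde v,d\rangle=\|d\|^2$. By smoothness, every outcome satisfies

$$
F(\theta-d/L)-F(\theta)\le-\frac{\|d\|^2}{2L}+\frac{e\|d\|}{L}\le-\frac{\|d\|^2}{4L}+\frac{e^2}{L}.
$$

The expected decrease is thus at least $7\kappa^2\|v\|^2/(64L)\ge\epsilon^2/(80ML)$. Summing over the epochs that precede success shows that their expected number is at most $80ML\Delta/\epsilon^2$. By Markov's inequality, $\lceil160ML\Delta/\epsilon^2\rceil$ epochs suffice with probability at least $1/2$.

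Each epoch lasts $\mathcal O((H+1)(B^2+1/\pi))$ rounds, which proves the upper bound of Theorem 4.1. Corollary 4.2 follows because (2) implies (A2) with $B^2=1+\sigma^2/\epsilon^2$. ∎

### A.4 Proof of the Convex Lower Bound

**Lemma A.3 (Blocking federation).** *Let $\gamma<1/\sqrt M$ and $0<p_0\le1/32$. Let $G(x,\xi)$ be differentiable, with $x\in\mathbb R$ and $|\partial_xG|\le C_0\epsilon$. There is a federation on variables $(x,\xi,\zeta)$ with objective $G(x,\xi)$ that satisfies (A3) and*

$$
\frac1N\sum_i\|\nabla F_i\|^2\le\epsilon^2+\frac{(\|\nabla G\|+\epsilon)^2}{p_0}+\frac{16(C_0+1)^2\epsilon^2}{\delta^2p_0}. \tag{4}
$$

*Under any protective method, the number $I_T$ of rounds $t<T$ with $x_{t+1}>x_t$ satisfies*

$$
\mathbb EI_T\le\tfrac1{15}+T(2p_0)^M. \tag{5}
$$

*Proof.* Set

$$
\alpha=\delta/4,\quad J=\lceil M/\alpha\rceil,\quad N=\lfloor J/p_0\rfloor,\quad p=J/N\in[p_0,2p_0],\quad Q=\frac{(C_0+1)\epsilon}{\alpha p}.
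$$

Let $\nu_1,\dots,\nu_J\in\mathbb R^J$ be the unit vertices of a centered regular simplex. They sum to zero and have pairwise inner products $-1/(J-1)$. The federation has $N-J$ *blockers* with loss $\epsilon x$, and $J$ *drivers* with losses

$$
F_j(x,\xi,\zeta)=\frac{G(x,\xi)-(1-p)\epsilon x}{p}+Q\langle\nu_j,\zeta\rangle. \tag{6}
$$

The average loss is $G$, and (4) follows by averaging the squared gradient norms.

*Alignment.* At a fixed point, the normalized driver gradients have the form $u_j=ae_x+h+\beta\nu_j$. The three summands are orthogonal, the quantities $a,h,\beta$ do not depend on $j$, and $|a|\le\alpha$ by the choice of $Q$.

Consider a group with $r\ge1$ distinct drivers, and let $\bar u$ be the mean of their vectors $h+\beta\nu_j$. Since $r/J\le\alpha$,

$$
\|\bar u\|^2=\|h\|^2+\beta^2\frac{J-r}{r(J-1)}\ge\frac{(1-a^2)(1-\alpha)}{r}\ge\frac{(1-\alpha)^2}{r}.
$$

By symmetry, $\hat w=\bar u/\|\bar u\|$ satisfies $\langle u_j,\hat w\rangle=\|\bar u\|\ge(1-\alpha)/\sqrt r$ for each of these drivers.

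If the group has no blocker, take $w=\hat w$. If it has one, then $r+1\le M$, and we take

$$
w=\frac{e_x+\sqrt r\,\hat w}{\sqrt{r+1}}.
$$

In both cases every member has cosine at least $(1-2\alpha)/\sqrt M$ with $w$. This is at least $\gamma$, because $(1-\delta/2)^2\ge1-\delta$. For a group of blockers only, take $w=e_x$.

*Waiting time.* A protected blocker forces $x_{t+1}\le x_t$. The probability that no blocker is protected in round $t$ is $p^{m\min\{t+1,H+1\}}$. Summing gives $\mathbb EI_T\le p/(1-p)+Tp^M$, and $p\le2p_0\le1/16$ yields (5). ∎

*Proof of Theorem 4.3.* Take $C_0=2$ and $p_0=154\epsilon^2/\Lambda^2\le1/32$. This fixes $N=\mathcal O(M\sigma^2/\epsilon^2)$ and $p$ in Lemma A.3. Omit $\xi$, and define

$$
G'(x)=\min\{0,\,-2\epsilon+pLx_+\}.
$$

The function $G$ is convex and $pL$-smooth, so every client is convex and $L$-smooth. Its initial gap is $2\epsilon^2/(pL)\le\Delta$. The right side of (4) is at most $154\epsilon^2/(\delta^2p_0)\le\sigma^2$, which gives (2).

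Since $|G'(x)|=2\epsilon$ for $x\le0$, success requires $I_T\ge1$. Also $2p_0\le(18\epsilon/\Lambda)^2$. For $T\le\frac13(\Lambda/(18\epsilon))^{2M}$, inequality (5) bounds the success probability by $1/15+1/3<1/2$. The argument places no restriction on the server's information. ∎

### A.5 Proof of the Minimax Lower Bound

The convex example requires one increase of $x$. The next objective requires order $L\Delta/\epsilon^2$ of them.

**Lemma A.4 (Gated chain).** *There are absolute constants $c,C,C_0>0$ with the following property. If $L\Delta\ge C\epsilon^2$, there is an even integer $n\ge\max\{2,cL\Delta/\epsilon^2\}$ such that, for every $T$, some random function $G(x,\xi)$ satisfies (A1), $|\partial_xG|\le C_0\epsilon$, and the following statement.*

*Consider any randomized procedure that receives the value and gradient of $G$ at its current point in a set of informative rounds chosen independently of $G$. With probability at least $7/8$, success by round $T$ implies that there are informative rounds $t_1<\dots<t_n<T$ with $(-1)^kx_{t_k}>0$ for every $k$.*

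*Proof.* **Construction.** Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $\varphi$ is nonincreasing and constant on each of $[-\frac12,\frac12]$ and $[4,\infty)$, with $\varphi'=-1$ on $(-\infty,-1]\cup[1,3]$.
- $\omega$ is even and convex, with $\omega=0$ on $[-1,1]$ and $\omega'=1$ on $[2,\infty)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.

For $y\in\mathbb R^n$, define

$$
A(s,t)=\chi(t)\big[2+\arctan s+\psi(s)(2+t)\big],\qquad
\Theta_k(y)=\Big(1-\sum_{j<k}(3-y_j)_+^2\Big)_+^2,
$$

$$
W_k(x,y)=\Theta_k(y)\,A\big((-1)^kx,y_k\big),\qquad
f(x,y)=\omega(x)+\sum_{k=1}^n\varphi(y_k)-c_1\sum_{k=1}^nW_k(x,y),
$$

where $c_1\in(0,1]$ satisfies $c_1\sup|\partial_tA|\le1/2$.

**Regularity.** The function $r(y)=\sum_{j<k}(3-y_j)_+^2$ is convex, has a $2$-Lipschitz gradient, and satisfies $\|\nabla r\|=2\sqrt r$. Hence $0\le\Theta_k\le1$, $\|\nabla\Theta_k\|\le4$, and $\nabla\Theta_k$ is $12$-Lipschitz. Each $W_k$ is therefore nonnegative, and its value, gradient, and gradient Lipschitz constant are bounded by absolute constants.

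If $W_k>0$, then $k$ is the first index with $y_k\le2$. Thus at most one $W_k$ is positive at each point. Moreover, $\nabla W_k=0$ wherever $W_k=0$. Comparing gradients at two points involves at most two of the $W_k$. It follows that $f$ is $\mathcal O(1)$-smooth and

$$
|\partial_xf|=\mathcal O(1),\qquad\|\nabla_yf\|=\mathcal O(\sqrt n),\qquad f(0)-\inf f=\mathcal O(n).
$$

**Large gradients.** Suppose $y_n<3$. Let $k$ be the first index with $y_k<3$, and put $s=(-1)^kx$. Then $\Theta_k=1$. Every later $W_j$ is nondecreasing in $y_k$, so

$$
\partial_{y_k}f\le\varphi'(y_k)-c_1\partial_tA(s,y_k).
$$

There are three possibilities.

- If $|y_k|\ge1$, then $\partial_{y_k}f\le-1/2$.
- If $|y_k|<1$ and $s\ge1$, then $\partial_{y_k}f\le-c_1$.
- If $|y_k|<1$ and $s<1$, only $W_k$ is positive, and $(-1)^k\partial_xf\le\omega'(s)-c_1/(1+s^2)\le-c_1/5$.

With $c_2=c_1/5$, we conclude that

$$
\partial_{y_k}f\le-c_2\quad\text{or}\quad|\partial_xf|\ge c_2. \tag{7}
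$$

**The gate.** Fix $0\le k<n$, and consider the region where $|y_j|<1/2$ for all $j>k$. There, $\varphi(y_j)$ is constant for $j>k$, and $W_j=0$ for $j\ge k+2$. So $f$ does not depend on $y_{k+2},\dots,y_n$ in this region. On the part where $(-1)^{k+1}x<1/2$, it does not depend on $y_{k+1}$ either.

**Random rotation.** Let $b_1,\dots,b_n$ be a uniformly random orthonormal frame in $\mathbb R^D$. Put $\lambda=c_2/6$ and $R=C_2\sqrt n$, and define

$$
\rho(\xi)=\chi(\|\xi\|/R)\,\xi,\qquad y_j(\xi)=\langle b_j,\rho(\xi)\rangle,\qquad
\hat f(x,\xi)=f(x,y(\xi))+\frac\lambda2\|\xi\|^2.
$$

We have $\|\rho\|\le2R$. The Jacobian of $\rho$ has norm $\mathcal O(1)$ and Lipschitz constant $\mathcal O(1/R)$, independently of $D$. Thus $\hat f$ is $\mathcal O(1)$-smooth and has initial gap $\mathcal O(n)$.

If $\|\xi\|\ge R$, then $\|\nabla\hat f\|\ge\lambda R-\mathcal O(\sqrt n)\ge1$ for a large absolute $C_2$. If $\|\xi\|<R$ and $y_n<3$, take $k$ as in (7). The derivative of $\hat f$ along $b_k$ is $\partial_{y_k}f+\lambda y_k\le\partial_{y_k}f+c_2/2$. Therefore

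$$
y_n(\xi)<3\quad\Longrightarrow\quad\|\nabla\hat f(x,\xi)\|\ge c_2/2. \tag{8}
$$

**Discovery of the frame.** Let $\hat f_k$ be $\hat f$ with $y_{k+1},\dots,y_n$ replaced by zero. Simulate the procedure with a counter starting at $k_0=0$. Set $k_{t+1}=k_t+1$ if round $t$ is informative, $k_t<n$, and $(-1)^{k_t+1}x_t>0$. Otherwise set $k_{t+1}=k_t$. In informative rounds, answer with $\hat f_{k_{t+1}}$.

Fix the procedure's randomness and the informative rounds. The event $\{k_t=k\}$, and the simulated point on that event, are determined by $b_1,\dots,b_k$. Given these vectors, each later $b_j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,

$$
\Pr\big(j>k_t\text{ and }|y_j(\xi_t)|\ge1/2\big)\le\frac{16R^2}{D-n}.
$$

Choose $D\ge n+128R^2n(T+1)$. With probability at least $7/8$, we then have $|y_j(\xi_t)|<1/2$ for all $t\le T$ and $j>k_t$.

On this event, the gate property shows inductively that the simulated and actual runs coincide. By (8), a gradient of norm below $c_2/2$ at some $t\le T$ requires $k_T=n$. The rounds in which the counter increases are the required $t_k$.

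**Scaling.** Let $\ell$ be an absolute smoothness constant for $\hat f$. Set $\eta=4\epsilon\ell/(c_2L)$ and

$$
G(\theta)=\frac{4\epsilon\eta}{c_2}\,\hat f(\theta/\eta).
$$

Then $G$ is $L$-smooth, $|\partial_xG|=\mathcal O(\epsilon)$, and the bound in (8) becomes $2\epsilon$. The initial gap is $\mathcal O(n\epsilon^2/L)$, so an even $n$ of order $L\Delta/\epsilon^2$ gives (A1). ∎

*Proof of the lower bound in Theorem 4.1.* We use the random objective of Lemma A.4 in two federations. Whenever the success probability averaged over $G$ is below $1/2$, it is below $1/2$ for some fixed $G$.

*The first two terms.* Put $K=\lfloor B^2\rfloor$. Take $mK$ clients, of which $m$ have loss $KG$ and the rest have loss zero. This federation satisfies (A2), and it satisfies (A3) for every $\gamma\le1$. A round is informative with probability at most $m/K$.

If $T<n$, there cannot be $n$ informative rounds. If $T\le nK/(4m)$, there are $n$ of them with probability at most $1/4$. In either case the success probability is at most $3/8$. Hence $T^\star=\Omega(n(1+B^2/m))$, and constraint (1) has not been used.

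*The third term.* Suppose $\delta>0$, and put

$$
p_0=\frac{5+16(C_0+1)^2}{(\delta B)^2}.
$$

If $p_0>1/32$, then $c\delta B\le1$ for a small absolute $c$, and the first term already covers the third. Otherwise apply Lemma A.3 to $G$. Inequality (4) gives (A2). By (6), every client response can be computed from the value and gradient of $G$, so we treat all rounds as informative.

On the event of Lemma A.4, success forces $x$ to pass from negative to positive values at least $n/2$ times. Thus $I_T\ge n/2$. For $T\le n(2p_0)^{-M}/8$, Markov's inequality and (5) bound the success probability by

$$
\frac18+\frac2n\Big(\frac1{15}+T(2p_0)^M\Big)\le\frac18+\frac1{15}+\frac14<\frac12.
$$

Therefore $T^\star=\Omega(n(c\delta B)^{2M})$. Combining the bounds completes the proof. ∎

### A.6 Comparative Analysis with FedPCD

**Local training and uniform alignment.** In the convex example, a blocker's pseudo-gradient after any number of local gradient steps is a positive multiple of $e_x$. Theorem 4.3 therefore applies to FedPCD with any such local training and any learning rates.

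Each driver's pseudo-gradient, whether fresh or cached, is a positive multiple of $a'e_x+\nu_j$ with $|a'|\le\alpha$. The alignment argument of Lemma A.3 still applies, with $\hat w$ the normalized mean of the distinct $\nu_j$ present. Every constraint set met by FedPCD thus admits margin $\gamma$.

Suppose $\gamma>0$, and omit the numerical constant in FedPCD's normalization. Its feasible set $\{d:\langle u_i,d\rangle\ge\tau\}$ contains a point of norm at most $\tau/\gamma$. By nonexpansiveness, the projection of the normalized aggregate has norm at most $1+\tau/\gamma$. The realized margin is then at least $\tau\gamma/(\tau+\gamma)$ in every round. The example consequently meets the smoothness, lower-boundedness, feasibility, and uniform alignment hypotheses of Irshaid et al., with the last two imposed on the protected clients.

**Sampling without replacement.** Irshaid et al. sample distinct clients within each round. All our lower bounds remain valid for this scheme: a round contains only drivers with probability at most $p^m$, and the union bound for informative rounds is unchanged. The upper bound also remains valid when $\gamma\ge1/\sqrt M$, since every group is usable and sampling without replacement does not increase the variance of $\tilde v$. The threshold is therefore the same for both schemes. Only the upper bound below the threshold uses sampling with replacement.
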